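# White Noise Is a Near-Optimal Output Perturbation against Attackers Who Can Shift the Score

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can resist black-box attacks by adding noise to its scores, rounding them or reshaping them. We ask which perturbation forces the largest query count. We allow every *output filter*: a rule that sees the scores but not the inputs, and that may be biased, stateful, adaptive and tailored to the model. We assume that the attacker can add a private shift to the score before the filter sees it. This assumption is not needed for additive noise that is independent of the queries.

Take any attack that uses $Q$ differences of a bounded scalar score, each observed in white Gaussian noise of standard deviation $\sigma$. We reproduce it through the filter, up to a small total variation error. This takes $O(Q)$ queries if the filter's error never exceeds $\sigma$, and $O(Q\log Q/\log\log Q)$ queries if its conditional mean squared error is at most $\sigma^2$. It takes $O(\alpha^{-2}Q\log(Q/\alpha))$ queries if only a fraction $\alpha$ of the answers are within $\sigma$ and the rest are arbitrary. All three bounds are optimal in the worst case, the last for $1/Q\le\alpha\le1/4$. For two-class bias-free ReLU networks, rescaling the input replaces the shift and gives a similar reduction. For general models without a shift, rounding can be exponentially stronger than white noise.

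## 1 Introduction

A classifier behind a query interface can be attacked through the scores it returns. The attacker probes near a clean input, compares the scores and moves toward a misclassified input [2, 3]. A cheap response is to alter the scores on their way out, since this needs no retraining.

Aithal and Li [1] analyzed this response for white Gaussian noise. They related the query count (QC) of finite-difference attacks to the noise level and studied repeated querying as a countermeasure. They also asked whether other perturbations would serve, and argued that rounding and output-correlated noise are weaker against those attacks. Later defenses distort the scores in ways designed to mislead the attacker [5, 6, 7].

One question lies behind these proposals. At a given loss of accuracy, how much more than white noise can the best output perturbation cost the best attacker? The analysis of a particular attack cannot settle this. We answer it with a reduction. Without knowing the perturbation, the attacker converts its answers into white-noise answers, which it can then feed to any attack.

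We make three contributions.

- We give the reduction for every sufficiently accurate output filter, provided that the attacker can shift the score (Theorem 1). It recovers score differences and needs no smoothness, convexity or data distribution. For a scalar score the overheads are $O(1)$, $O(\log Q/\log\log Q)$ and $O(\alpha^{-2}\log(Q/\alpha))$ under three notions of accuracy. The last bound extends to several scores.
- We show that these overheads are optimal in the worst case, the last for $1/Q\le\alpha\le1/4$ (Theorem 3).
- We remove the need for a shift input for query-independent additive noise (Corollary 1). We do the same for two-class homogeneous networks whose inputs can be rescaled, at small noise levels (Theorem 2). It cannot be removed in general (Lemma 3).

Section 2 reviews earlier work, Section 3 states the reductions, Section 4 gives the examples that limit them, and Section 5 concludes. The longer proofs are in the appendices.

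## 2 Related work

Output randomization was proposed as a defense by Khan et al. [4] and analyzed in [1]. Qin et al. [8] studied input noise. Wang et al. [9] added Gaussian noise to logits and bounded the cost of recovering them by repetition. The defenses in [5, 6, 7] reshape or rescale the scores. Głuch and Urbanke [10] proved query lower bounds from the randomness of the classifier itself. Interfaces that accept an additive logit bias were exploited by Carlini et al. [11].

In communication, Gaussian noise is the worst additive noise in several senses [12, 13]. Subtractive dither makes the error of a uniform quantizer independent of the signal [14]. Particular zeroth-order methods tolerate noise that is neither independent nor centered [15]. Regression is possible when all but a fraction $\alpha$ of the responses are obliviously corrupted, at a cost of order $\alpha^{-2}$ [16]. These results concern specific tasks.

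Closer to ours are conversions between noise models. Ben-David and Blais [17] treat noisy bits, and Lou, Bresler and Pananjady [18] treat known location families. Chen, Chewi, Daskalakis and Rakhlin [19] sample to high accuracy from unbiased, light-tailed oracles. They also show that with only a variance bound, one Gaussian sample with total variation error $\delta$ can need $\Omega(1/\delta)$ queries. Our filters need not be unbiased or independent over time, and under our weakest condition they need no moments. We use instead the fact that a filter cannot see which input was queried. We know of no earlier reduction for this class.

Several of our tools are borrowed. Lemma 1 is an instance of Poisson rejection sampling [19, 20]. The symmetry of two-sample shift estimators goes back to Hodges and Lehmann [21], and estimating a shift by matching distribution functions appears in [22]. Theorem 3 adapts the known logarithmic cost of reading noisy bits [23]. The new step is to keep an estimator exactly unbiased when the dither has bounded range and an adaptive filter may lie near the ends of that range.

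## 3 Analysis of Output Filters

### 3.1 Model of the Attack and the Defense

The model is a function $F$ from an arbitrary input set to $\mathbb R^C$. The case $C=1$ covers a logit margin or the score of one class. Fix a reference input $x_0$, such as the clean image, and assume that $\|F(x)-F(x_0)\|_\infty\le D$ for all $x$.

**Definition 1.** A query is a pair $(x,\beta)$, where $\beta\in\mathbb R^C$ is the *shift*. An *output filter* receives only $u=F(x)+\beta$ and returns an answer $y$. The $i$th answer is drawn from an arbitrary law depending on $u_1,y_1,\dots,u_{i-1},y_{i-1},u_i$. These laws are unknown to the attacker. They may be chosen with knowledge of $F$ and of the attacker's program.

We consider three accuracy conditions. Below, $T$ is the attacker's query budget and $\delta\in(0,1/2)$ is a fixed error probability.

- **(F1) Bounded error.** $C=1$, and $|y_i-u_i|\le\sigma$ always.
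- **(F2) Bounded power.** $C=1$, and $E[(y_i-u_i)^2\mid u_1,y_1,\dots,u_i]\le\sigma^2$ always.
- **(F3) Occasional accuracy.** Call an answer *accurate* if $\|y_i-u_i\|_\infty\le\sigma$. Against any attacker, with probability at least $1-\delta/2$, at least $\alpha T$ of the first $T$ answers are accurate.

Rounding satisfies (F1), and white noise satisfies (F2). Under (F3) the filter chooses when to be accurate.

**Definition 2.** A *white-noise attack* is any adaptive randomized algorithm whose queries $x$ are answered by
$$F(x)-F(x_0)+\mathcal N(0,\sigma^2I),$$
with fresh noise each time. Another attack *reproduces* it if it generates a transcript and output within total variation distance $\delta$ of the original's, for every $F$ and every filter in the stated class.

The restriction to differences is unavoidable, because a filter can add an unknown constant. It loses nothing when $F(x_0)$ is known or the attack only compares scores. The attacker knows $\sigma$, $\alpha$ and $D$. We count queries and not computation. Constants in $O(\cdot)$ depend only on $\delta$.

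### 3.2 Reduction to White Noise

**Theorem 1.** Every white-noise attack with $Q\ge16$ queries can be reproduced with $T$ queries and shifts $\|\beta\|_\infty\le M$, as follows.

| | Filter | Queries $T$ | Shift range $M$ |
|---|---|---|---|
| (a) | (F1) | $O(Q)$ | $D+32\sigma$ |
| (b) | (F2) | $O(Q\log Q/\log\log Q)$ | $D+O(\sigma\log^{1/4}Q)$ |
| (c) | (F3) | $O(\alpha^{-2}CQ\log(CQ/\alpha))$ | $230\,C(D+2\sigma)/\alpha$ |

Part (b) answers the question of [1] in this model. Take any family of networks and any attack goal for which $F(x_0)$ is known or irrelevant. If white noise can be defeated with $Q$ queries, then every output filter of the same power can be defeated with $O(Q\log Q/\log\log Q)$ queries, losing at most $\delta$ in success probability.

The proof starts from the fact that bounded unbiased estimates suffice.

**Lemma 1.** *Suppose that we can request real estimates $Y_0,Y_1,\dots$ with $|Y_j-\theta|\le r$, each having mean $\theta$ given the entire past. Then an exact sample of $\mathcal N(\theta,\sigma^2)$ can be generated from $O(1+r^2/\sigma^2)$ estimates in expectation.*

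Appendix A gives the proof. Repeating a query does not supply such estimates, since it leaves the filter's bias in place.

To see what does, suppose that $F(x_0)=0$ and $F(x)=\theta$. The attacker tosses a fair bit $b$, queries $x$ if $b=1$ and $x_0$ otherwise, and uses a uniform shift $\beta$. The filter sees $u=b\theta+\beta$. Away from the ends of its range, $u$ carries no information about $b$. Suppose that probes are kept by a rule that depends only on the filter's view and excludes those ends. Then on a kept probe,
$$E[\,2(1-2b)\beta\,]=\theta .$$

Under (F1), it is enough to keep the probes with a central answer $y$. Under (F2), the filter can report an end value as a central one. Rejecting such probes by looking at $\beta$ would make the selection depend on $b$. Appendix B resolves this with a rarely used calibration step and proves parts (a) and (b).

Under (F3), most answers may be useless, and we use the following estimator.

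**Lemma 2.** *Let $\ell,T\ge1$ and $\theta=F(x)-F(x_0)$. There is a procedure, called a phase, that queries $x$ and $x_0$ with shifts as in Theorem 1(c). For every output filter and given any past, there is a random vector $Y$ with $EY=\theta$ and $\|Y-\theta\|_\infty\le2\sigma$ such that, with probability at least $1-13CT^2e^{-2\ell}$:*

1. *If the phase stops within $T$ queries, it returns $Y$.*
2. *For every $n\le T$ not exceeding its length, at most $23\sqrt{\ell n}+\alpha n/2$ of its first $n$ answers are accurate.*

Thus a filter can prolong a phase only by being inaccurate. Appendix C proves the lemma, and Appendix D deduces Theorem 1(c).

### 3.3 Interfaces without a Shift Input

**Corollary 1.** *Suppose that the defender returns $F(x_i)+v_i$, where the sequence $(v_i)$ is drawn in advance, independently of the attacker's coins. Then Theorem 1 holds without a shift input.*

*Proof.* The attacker adds $\beta_i$ to the answer. The result is the output of the filter $u_i\mapsto u_i+v_i$. ∎

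Under (F3), this noise may have any tails, drift or correlation. The corollary is not specific to classifiers. It protects any Gaussian-noise algorithm that uses differences of function values against oblivious corruption of all but a fraction $\alpha$ of its answers.

For filters that depend on the score, the network itself may supply the shift. A ReLU network without bias terms has a positively homogeneous logit.

**Theorem 2.** Let $p(x)=1/(1+e^{-z(x)})$, where $z(\lambda x)=\lambda z(x)$ for $\lambda>0$. Assume the following.

- Every positive multiple of an input may be queried.
- The filter receives $p(x)$, with no shift. Each answer is within $\sigma$ of it with conditional probability at least $3/4$, and $\sigma$ is below an absolute constant.
- The attacker holds inputs $x_\pm$ with $\pm z(x_\pm)>0$. It knows a number $B\ge2$ bounding $\bigl|\ln|z(x_\pm)|\bigr|$ and $\ln(Q/\sigma)$.

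Then with $O(Q\log(QB)\log B)$ queries the attacker can answer $Q$ adaptive queries by $\tilde p(x)+\mathcal N(0,\sigma^2)$, up to total variation error $\delta$. Here $\tilde p$ is obtained by multiplying the positive and negative logits by factors $c_\pm=1+O(\sigma)$, which are fixed before the first of these queries. In particular, $\tilde p$ and $p$ make the same decisions.

Appendix E gives the proof.

## 4 Examples

Let the inputs be $\{0,1\}^d$, with $x_0=0$ and unit vectors $e_1,\dots,e_d$. For a uniformly random secret $s\in\{0,1\}^d$ and $0<\Delta<1/4$, define
$$F_s(x)=\frac14+\Delta\sum_{i}s_i\Bigl(x_i-\sum_{j\ne i}x_j\Bigr)_+ +\frac12\bigl(1-\|x-s\|_1\bigr)_+ .$$
Since $\|x-s\|_1$ is affine on this domain, $F_s$ is a ReLU network with one hidden layer. The attacker must find an input with score above $1/2$. The only such input is $s$.

**Theorem 3.** Let $d$ be large and $\Delta=4\sigma\sqrt{\ln d}<1/4$. A white-noise attack with $Q=d$ queries succeeds with probability $1-o(1)$. Every attack that succeeds with probability at least $1/5$, even with unlimited shifts, needs:

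- (a) $\Omega(Q)$ queries when there is no noise;
- (b) $\Omega(Q\log Q/\log\log Q)$ queries under a certain centered i.i.d. noise of variance at most $\sigma^2$;
- (c) $\Omega(\alpha^{-2}Q\log Q)$ queries under a certain i.i.d. noise that vanishes with probability $2\alpha$, for any $1/Q\le\alpha\le1/4$.

Appendix F gives the proof. By a Chernoff bound, the noise in (c) satisfies (F3) for all $T\ge4\alpha^{-1}\ln(2/\delta)$. Hence each row of Theorem 1 is optimal for $C=1$.

**Remark 1.** A factor $C$ is also necessary in Theorem 1(c). Let $F(x)-F(x_0)=\pm2\sigma(CQ)^{-1/2}\mathbf 1$ at the only input $x\neq x_0$. Then $Q$ white-noise queries find the sign with probability above $0.97$. If the same $\mathcal N(0,\sigma^2)$ variable is added to all coordinates of each answer, $\Omega(CQ)$ queries are needed.

**Lemma 3.** *Let $\Delta=\sigma<1/4$. Then $O(d\log d)$ white-noise queries suffice. Against a certain filter satisfying (F1), every $T$-query attack without shifts succeeds with probability at most $(T+1)2^{-d}$.*

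*Proof.* Under white noise, query each $e_i$ a total of $O(\log d)$ times. For the filter, round every score within $\sigma$ of $1/4$ to $1/4$. All answers are then $1/4$ until $s$ is queried. ∎

The same example defeats the reduction if the defender can read the shift or perturb the score before it is added. So the claim in [1] that rounding is no better than white noise holds, up to a constant factor, for scalar scores with a private shift. It can fail exponentially without one.

## 5 Conclusions

When an attacker can privately shift a scalar score and needs only score differences, white Gaussian noise is close to the best output perturbation. At equal power, the largest possible gain from bias, memory, heavy tails and knowledge of the model is a factor $\Theta(\log Q/\log\log Q)$ in QC. To gain more at that power, a defender must use information about the queries or deny the attacker a shift. Our constants are large, and we make no claim about practical query budgets.

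# Supplementary Material

We analyze an *ideal run*, in which a referee who knows the true scores intervenes on certain rare events and there is no overall query budget. The ideal run produces exactly Gaussian answers. The real run agrees with it until the first intervention or until the budget is exhausted. The probability of these events bounds the total variation error.

## A Proof of Lemma 1

Put $t=Y_0$, $k=\max\{1,\lceil4r^2/\sigma^2\rceil\}$ and $\phi=(\theta-t)/(\sigma\sqrt k)$. From each later estimate, draw a sign with mean $(Y_j-t)/(\sigma\sqrt k)\in[-1,1]$. Each sign has mean $\phi$ given everything before its estimate was requested. The signs are therefore i.i.d. given $t$.

Draw $Z$ from the density proportional to $e^{-Z^2/2+|Z|}$, and then draw $J\sim\mathrm{Poisson}(2|Z|)$. Accept $Z$ if $J$ fresh signs all equal $\operatorname{sign}Z$. Given $Z$, this has probability
$$\exp\bigl(-|Z|(1-\phi\operatorname{sign}Z)\bigr)=e^{\phi Z-|Z|}.$$
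An accepted $Z$ thus has law $\mathcal N(\phi,1)$.

The proposal's normalizing constant is at most $2\sqrt{2\pi e}$, so a trial succeeds with probability at least $1/(2\sqrt e)$. Also $EJ=O(1)$. Hence $O(1)$ estimates in expectation give a sample $t+\sigma\sqrt k\,Z\sim\mathcal N(\theta,k\sigma^2)$. Average $k$ such samples. ∎

## B Proof of Theorem 1(a) and (b)

Rescale so that $\sigma=1$. We first prove (b). Choose $\ell=\Theta(\log Q)$ with a large enough constant and $\ell\ge2^{20}$. Set
$$R=\ell^{1/4},\qquad n=\lceil20\ell/\ln\ell\rceil .$$
Call an answer *wild* if $|y-u|>R$. This has conditional probability at most $R^{-2}$. A batch of $n$ answers therefore contains at least $n/5$ wild ones with probability at most
$$2^nR^{-2n/5}\le\ell^{-n/20}\le e^{-\ell}.$$
The referee discards any such batch and has it repeated.

**Pilots.** To answer a query $x_1=x$, let $m_b$ be the median of a batch at $x_b$ with zero shift, for $b=0,1$. Then $\varphi_b=F(x_b)-m_b$ satisfies $|\varphi_b|\le R$.

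**Probes.** A probe draws a fair bit $b$ and a uniform $\beta\in[-30R,30R]$. It queries $x_b$ with shift $\beta+m_0-m_b$, whose size is at most $D+32R$. From now on we measure $u$ and $y$ from $m_0$, so that
$$u=\varphi_b+\beta .$$
On $|u|\le29R$, the density of $u$ is the same for both values of $b$. The answers depend on the bits only through the values $u$. Hence, given all pairs $(u_i,y_i)$ in a batch of probes, the bits are independent, and $b_i$ is fair whenever $|u_i|\le29R$.

**Calibration.** Take a batch of $n$ probes. For each $b$, consider the real numbers $\tau$ for which at least $n/5$ probes with bit $b$ satisfy
$$|\beta_i+\tau|\le27R,\qquad|y_i-\beta_i-\tau|\le R .$$
If either set is empty, repeat with a new batch. Otherwise let $\tau_b$ be the supremum of the set for $b$, and put $\xi_b=\tau_b-\varphi_b$.

*Claim. We have $|\xi_b|\le2R$, and $\xi_0$ and $\xi_1$ have the same law given the past.*

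With $\eta=\tau-\varphi_b$, the two conditions read
$$|u_i+\eta|\le27R,\qquad|y_i-u_i-\eta|\le R .$$
If $n/5$ probes satisfy them, one of these is not wild, so $|\eta|\le2R$. Every counted probe then has $|u_i|\le29R$. Now flip the bits of all probes with $|u_i|\le29R$, keeping the pairs $(u_i,y_i)$ fixed. This preserves the joint law and the decision to repeat, and it exchanges the two sets of $\eta$. The claim follows.

For each $b$, a probe has bit $b$ and $|u_i|\le27R$ with probability $0.45$. By Hoeffding's inequality, both counts are at least $0.4n$ with probability at least $3/4$. If the batch is not discarded, $\eta=0$ then qualifies for both bits. So a calibration uses $O(1)$ batches in expectation.

**Estimates.** Take a single probe. Keep it if
$$|y|\le5R\quad\text{and}\quad|\beta+\tau_b|\le15R,$$
where $\tau_0,\tau_1$ come from a fresh calibration run after the probe. Since $|\tau_b|\le3R$, the second condition is automatic when $|\beta|\le12R$. We therefore run the calibration only when $|y|\le5R$ and $|\beta|>12R$. Skipping it in the other cases does not change the law of the decision.

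We have $\beta+\tau_b=u+\xi_b$. The common law of $\xi_0$ and $\xi_1$ is determined by $\varphi_0,\varphi_1$, the pilots and the filter's history. So, given the past and $(u,y)$, the probability of keeping the probe does not depend on its bit. This probability vanishes unless $|u|\le17R$. Hence the bit of a kept probe is fair and independent of $u$.

Repeat until a probe is kept, and return
$$Y=m_1-m_0+2(1-2b)\beta .$$
Substituting $\beta=u-\varphi_b$ gives
$$EY=m_1-m_0+\varphi_1-\varphi_0=F(x)-F(x_0),$$
and $Y$ is within $62R$ of this value. Lemma 1 turns $O(R^2)$ such estimates into one exact white-noise answer.

**Cost.** A probe with $|\beta|\le3R$ and an answer that is not wild is kept. This has probability at least $1/20$, so one answer needs $O(R^2)$ single probes in expectation. A probe triggers a calibration only if its answer is wild, which has probability at most $R^{-2}$. One answer therefore needs $O(1)$ batches and $O(n+R^2)=O(\ell/\log\ell)$ queries in expectation.

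Over $Q$ answers, the referee intervenes with probability $O(Qe^{-\ell})\le\delta/2$. By Markov's inequality, a budget $T=O(Q\ell/\log\ell)$ is exceeded with probability at most $\delta/2$. This proves (b).

For (a), take $R=n=1$. No answer is wild, so neither the calibration nor the referee is needed. The reproduction is exact with $O(Q)$ queries in expectation, and Markov's inequality gives the fixed budget. ∎

## C Proof of Lemma 2

Put
$$H=D+2\sigma,\qquad M=230\,CH/\alpha,\qquad s_n=\sqrt{\ell n}+\alpha n/46,$$
and let $W_r=[-M+rH,\,M-rH]^C$.

**The procedure.** For each query $i$, draw a uniform label in $\{0,1,2\}$ and a uniform shift $\beta_i\in W_0$. Query $x_0$ for labels 0 and 1, and query $x$ for label 2. For the analysis, write
$$w_i=u_i-F(x_0),\qquad v_i=y_i-w_i .$$
Thus $w_i=\beta_i$ for labels 0 and 1, and $w_i=\beta_i+\theta$ for label 2.

For a label $S$, a vector $\eta$, a coordinate $c$ and a real $q$, define
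$$N_S(\eta;c,q)=\#\{i\le n\text{ with label }S:\ w_i+\eta\in W_3,\ v_{ic}-\eta_c\le q\}.$$
Say that $\eta$ *matches* $S$ if
$$|N_S(\eta;c,q)-N_0(0;c,q)|\le2s_n\quad\text{for all }c,q.$$
For any $\tau$, the attacker can test whether $\tau$ matches label 1 and whether $\tau-\theta$ matches label 2. In both tests $w_i+\eta=\beta_i+\tau$ and $v_i-\eta=y_i-\beta_i-\tau$, which it knows.

Stop at the first $n$ at which the following holds in every coordinate $c$: some closed interval of length $2\sigma$ contains $v_{ic}$ for more than $5s_n$ indices with label 0 and $w_i\in W_3$. Then return
$$\sup\{\tau\in[-H,H]^C:\tau-\theta\text{ matches }2\}-\sup\{\tau\in[-H,H]^C:\tau\text{ matches }1\}.\tag{1}$$
The suprema are taken coordinatewise. Return $0$ if either set is empty.

**A likely event.** For the analysis, imagine that the queries continue to time $T$ even after the stop. The pairs (label, $w_i$) are i.i.d., and the filter sees the labels only through the $w_i$. On $W_1$, the density of $w_i$ is the same for all labels. Therefore:

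(∗) Given all $(w_i,y_i)$, the labels are independent, and they are uniform wherever $w_i\in W_1$.

Let $N=N_0+N_1+N_2$. Let $G_n$ be the event that

- (i) at most $s_n$ indices $i\le n$ have $w_i\notin W_5$, and
- (ii) $|N_S(0;c,q)-N(0;c,q)/3|\le s_n$ for all $S,c,q$.

We have $P(w_i\notin W_5)\le5CH/M=\alpha/46$. By Hoeffding's inequality, (i) fails with probability at most $e^{-2\ell}$. Given all $(w_i,y_i)$, each coordinate has at most $n+1$ distinct threshold sets. By (∗) and Hoeffding's inequality, (ii) fails with probability at most $6C(n+1)e^{-2\ell}$.

Let $G$ be the event that $G_n$ holds at every time up to the stop or $T$, whichever comes first. Then $P(G)\ge1-13CT^2e^{-2\ell}$. Define $Y$ by (1) if $G$ holds and the phase stops by time $T$. Otherwise put $Y=\theta$. Property 1 holds by definition.

**Boundedness.** Suppose that $G$ holds and the phase stops at $n\le T$. Fix $S\in\{1,2\}$. By (ii), $\eta=0$ matches $S$.

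Let $\eta\in[-2H,2H]^C$ match $S$. If $w_i\in W_5$, then both $w_i$ and $w_i+\eta$ lie in $W_3$. So (i) gives
$$|N_S(\eta;c,q)-N_S(0;c,q+\eta_c)|\le s_n .$$
Combining this with (ii) and the definition of matching,
$$|N_0(0;c,q+\eta_c)-N_0(0;c,q)|\le5s_n\quad\text{for all }c,q.$$
If $|\eta_c|>2\sigma$, a half-open interval of length $|\eta_c|$ covers the interval in the stopping rule, which contradicts this bound. Hence $\|\eta\|_\infty\le2\sigma$.

Let $\Lambda_S$ be the set of $\eta\in[-2\sigma,2\sigma]^C$ that match $S$. In terms of $\eta$, both search ranges in (1) contain $[-2\sigma,2\sigma]^C$ and lie in $[-2H,2H]^C$. Consequently
$$Y-\theta=\sup\Lambda_2-\sup\Lambda_1 .$$
Both suprema lie in $[0,2\sigma]^C$, so $\|Y-\theta\|_\infty\le2\sigma$.

**Unbiasedness.** Exchange labels 1 and 2 at all indices with $w_i\in W_1$, keeping the pairs $(w_i,y_i)$ fixed. By (∗), this preserves the joint law. It also preserves the stopping time and $G$. The sets $\Lambda_S$ involve only indices with $w_i\in W_1$, so they are exchanged. Thus $Y-\theta$ and $\theta-Y$ have the same law, and $EY=\theta$.

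**Progress.** An accurate answer has $\|v_i-F(x_0)\|_\infty\le\sigma$. Suppose that $G_n$ holds and the stopping rule fails at time $n$. For some $c$, the interval $[F_c(x_0)-\sigma,F_c(x_0)+\sigma]$ then contains at most $5s_n$ values $v_{ic}$ with label 0 and $w_i\in W_3$.

Applying (ii) at its two ends shows that it contains at most $3(5s_n+2s_n)=21s_n$ such values over all labels. By (i), at most $22s_n$ answers are accurate. Allowing one more answer for the stopping step gives at most $23s_n$, which is property 2. ∎

## D Proof of Theorem 1(c)

Generate the $CQ$ required coordinates one after another by Lemma 1, using a new phase for each estimate. In the ideal run, each phase is cut off after $T$ queries and the referee supplies the vector $Y$ of Lemma 2. All answers then have exactly the required law, and the expected number of phases is $O(CQ)$.

Choose $P=O(CQ)$ so that the ideal run uses more than $P$ phases with probability at most $\delta/4$. Set
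$$T=\lfloor46^2\,\ell P/\alpha^2\rfloor+1,$$
and choose $\ell=O(\log(CQ/\alpha))$ so that $13CPT^2e^{-2\ell}\le\delta/4$. Except with probability $\delta/2$, there are at most $P$ phases and both properties of Lemma 2 hold in all of them.

Suppose that this happens and the real run is unfinished after $T$ queries. These queries are divided among at most $P$ phases. By property 2 and the Cauchy–Schwarz inequality, the number of accurate answers is at most
$$23\sqrt{\ell PT}+\alpha T/2<\alpha T .$$
By (F3), this has probability at most $\delta/2$. In the remaining case the real run finishes and agrees with the ideal run. ∎

## E Proof of Theorem 2

Let $g(x)=\ln|z(x)|$ and $h(t)=1/(1+\exp(-e^t))$. Then $p(x)$ equals $h(g(x))$ or $1-h(g(x))$, according to the sign of $z(x)$. Moreover,
$$g(e^\beta x)=g(x)+\beta .$$

**Coarse scaling.** A *reading* is the median of $O(\log(QB))$ answers at one input. We use $O(Q\log B)$ readings. Except with probability $\delta/4$, all of them are within $\sigma$ of the true score. Let $r(t)$ be the distance from $1/2$ of a reading at $e^tx$, and put $B'=B+\ln(4/\delta)$. Note that $h(0)-1/2\approx0.231$.

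If $r(B')<0.2$, then $|z(x)|<e^{-B'}$. If $r(-B')>0.3$, then $|z(x)|>e^{B'}$ and its sign is known. In these cases $\tilde p(x)$ is within $e^{-B'}$ of a known value in $\{0,1/2,1\}$, and we answer with that value plus Gaussian noise. Over $Q$ queries this costs at most $Qe^{-B'}/\sigma\le\delta/4$ in total variation.

Otherwise, we find $t$ with $r(t)\in[0.2,0.3]$ at an endpoint or by bisection. Since $h$ is 1-Lipschitz, a bracket whose readings straddle this range has length at least $0.1-2\sigma$. So $O(\log B)$ readings suffice. Inverting $h$ gives the sign of $z(x)$ and a number $t_x$ with $|g(x)+t_x|=O(\sigma)$.

Do this first for $x_\pm$, and define $c_\pm=\exp(-g(x_\pm)-t_{x_\pm})=1+O(\sigma)$.

**Estimating the logit.** Suppose that $z(x)>0$. The other case is the same with $x_-$ and $1-y$. Run the phases of Lemma 2 for the score $g$, with inputs $e^{t_x}x$ and $e^{t_{x_+}}x_+$. Implement a shift $\beta$ by multiplying the input by $e^\beta$. Clip each answer to $[h(-1),h(1)]$ and apply $h^{-1}$.

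This defines an output filter for $g$. On shifted scores in $[-1,1]$, it is accurate to $O(\sigma)$ with conditional probability at least $3/4$. Take $\alpha=1/2$ and $D=O(\sigma)$. The shifts are then $O(\sigma)$, so all shifted scores lie in $[-1,1]$ when $\sigma$ is small. After subtracting $t_x$, the phases give unbiased estimates $Y_j$ of $\theta=\ln(c_+z(x))$, each with error $O(\sigma)$.

**Estimating the probability.** On the strip $|\operatorname{Im}t|\le1$ we have $|h(t)|\le2$. Indeed, put $\zeta=e^t$. If $|\zeta|\le\pi/2$, then $\operatorname{Re}e^{-\zeta}\ge0$. Otherwise $|e^{-\zeta}|\le e^{-(\pi/2)\cos1}<1/2$. By Cauchy's estimate, the Taylor coefficients $a_k$ of $h$ at $Y_0$ satisfy $|a_k|\le2$.

Draw $k\ge1$ with probability $2^{-k}$ and form
$$h(Y_0)+2^ka_k\prod_{j=1}^k(Y_j-Y_0).$$
Its mean is $h(\theta)=\tilde p(x)$. For small $\sigma$ its error is $O(\sigma)$, and it uses three phases in expectation. Lemma 1 now gives a sample of $\mathcal N(\tilde p(x),\sigma^2)$.

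**Cost.** There are $O(Q)$ phases in expectation. By Azuma's inequality, at least half of the first $T$ answers given within phases are accurate, except with probability $e^{-T/8}$. The argument of Appendix D, with $\delta/2$ in place of $\delta$, bounds these queries by $O(Q\log(2Q))$. The readings use $O(Q\log(QB)\log B)$ queries. ∎

## F Proof of Theorem 3

**White noise.** Query each $e_i$ once and compare the answer with $\Delta/2$. Unless $s\in\{0,e_1,\dots,e_d\}$, each bit is misread with probability at most $e^{-\Delta^2/(8\sigma^2)}=d^{-2}$. So $s$ is found with probability $1-o(1)$.

**Lower bounds.** A shift gives no information under additive noise, since the attacker can subtract it. Consider the modified game in which the last term of $F_s$ is deleted. The two games agree until $s$ is queried. It suffices to bound the probability that $s$ is queried or output in the modified game. There, a query at $e_i$ concerns only $s_i$, and all other queries are uninformative.

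Without noise, $d/2$ queries leave at least $d/2$ bits uniform. The success probability is then at most $(d/2+1)2^{-d/2}$, which proves (a).

For (b) and (c), use the noise
$$P(v=j\Delta)=a\rho^{|j|}\quad(j\in\mathbb Z),\qquad a=\frac{1-\rho}{1+\rho},\qquad\lambda=\ln\frac1\rho .$$
The posterior law of $s$ is a product. Let $L_i$ be the posterior log-odds of $s_i=1$. A query at $e_i$ changes $L_i$ by $\pm\lambda$, toward the true value with probability $1/(1+\rho)$. Thus it increases $(2s_i-1)L_i$ by $a\lambda$ in conditional expectation. It follows that
$$\Psi=\sum_iE[(2s_i-1)L_i\mid\text{transcript}]=\sum_iL_i\tanh(L_i/2)$$
is a nonnegative submartingale whose mean after $T$ queries is at most $a\lambda T$.

Suppose that $T\le d\ln d/(80a\lambda)$. By Doob's inequality, with probability at least $0.9$ we have $\Psi\le(d\ln d)/8$ at all times. Since $L\tanh(L/2)\ge|L|-1$, at any such time at least half of the bits have $|L_i|\le(\ln d)/2$. Every point then has posterior probability at most
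$$(1+d^{-1/2})^{-d/2}\le e^{-\sqrt d/4}.$$
The success probability is therefore at most $0.1+(T+1)e^{-\sqrt d/4}$. This is below $1/5$ when $d$ is large and $T$ is polynomial in $d$.

For (b), take $\rho=1/(128\ln d)$. The variance is $2\rho\Delta^2/(1-\rho)^2\le8\rho\Delta^2=\sigma^2$, and $a\lambda=O(\log\log d)$.

For (c), take $a=2\alpha\le1/2$. Then $\lambda=\ln\frac{1+a}{1-a}\le3a$, so $a\lambda\le12\alpha^2$. Since $\lambda\ge2a$ and $\alpha\ge1/d$, the bound on $T$ is polynomial in $d$. ∎
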